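# Confidence Sets for Group Membership That Use Structure Without Assuming It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers often believe that the latent groups in a panel have some structure, such as spatial contiguity, but are unwilling to assume it. We ask how much such a belief can shrink a joint confidence set for group membership that must remain valid if the belief is false. We answer this question in the Gaussian grouped panel model, allowing the belief to be any family of groupings. A valid set can collapse to the truth throughout the family if and only if the truth can be estimated exactly within the family and could be verified if it were announced in advance. With two groups, we also find the optimal exponent of the number of false memberships retained. It is the larger of the exponent attainable by assuming the structure and an explicit floor that does not depend on the structure. Our construction turns an arbitrary procedure, such as a Bayesian credible set, into a confidence set with finite-sample coverage.

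## 1 Introduction

Grouped panel models sort units into a few latent types (Bonhomme and Manresa 2015; Su, Shi and Phillips 2016). A researcher who fits such a model rarely regards all groupings as equally plausible. Neighboring states tend to be alike, plants of one firm probably share a technology, and an earlier study may have proposed a classification.

Dzemski and Okui (2024) introduce a confidence set that covers the memberships of all $N$ units jointly. They test each unit at level $\alpha/N$, and their guarantee does not require random group assignments. Their set makes no use of beliefs about the grouping. A Bayesian credible set, or a confidence set that imposes the believed structure, can be much smaller but may fail if the belief is wrong.

We ask how much of this gain survives if coverage is required for every grouping. We call a set with this property *honest*, and we call the family of plausible groupings the *working model*. The working model is unrestricted. It may link the memberships of many units in any way.

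Our first answer concerns certification, that is, reporting a single grouping. An honest set can certify the groupings in a working model exactly when two conditions hold. The grouping must be recoverable by a researcher who assumes the model. In addition, the panel must be long enough to verify a grouping that is announced in advance. Splitting the time periods would require the sum of the panel lengths needed for these two tasks. We show that their maximum suffices.

Our second answer concerns shorter panels, in which some memberships remain uncertain. With two groups, the best honest set is as small, in its exponent, as the best set that assumes the working model, unless an explicit floor binds. Both answers allow arbitrary heteroscedasticity across units. If units are equally informative, the floor equals the exponent of the Bonferroni set in a panel four times as long. No belief is worth more than this factor of four. A correct belief that units share their membership in known blocks of four already attains it.

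The difficulty is that the same data suggest a grouping and test it. If the working model is wrong, a procedure may use its freedom to select exactly those units whose noise supports a false membership. We smooth the procedure with Gaussian noise and audit its leave-one-out decisions on units whose own data are conclusive. A Poincaré inequality bounds the combined influence of all units on the outcome of the audit by a constant that does not depend on $N$.

Existing work on membership uncertainty does not address our question. The unit selection step of Dzemski and Okui (2024) exploits units with little noise, rather than relations between memberships. Nishi and Okui (2026) use unit-wise membership sets for inference on unit-specific coefficients. Hur, Nath and Allen (2026) give conformal sets for the label of a single observation. Kleijn and van Waaij (2021) convert credible sets for network communities into confidence sets under a uniform prior.

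Using prior information while keeping frequentist coverage goes back to Pratt (1963). Yu and Hoff (2018) learn this information from the other units. In multiple testing, side information can enter through fixed weights (Genovese, Roeder and Wasserman 2006), weights learned on other folds (Ignatiadis and Huber 2021), or masking (Duan, Ramdas and Wasserman 2020). These methods stay valid when the information is wrong. To our knowledge, none has been shown to match the best procedure that may assume an arbitrary structure, and the unavoidable loss has not been identified.

We borrow three tools. The smoothing is the randomized smoothing of Cohen, Rosenfeld and Kolter (2019), in the Lipschitz form of Salman et al. (2019). Our audit statistic is related to the estimator of the number of true hypotheses in Storey (2002). Our lower bound builds on the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004).

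Section 2 sets up the model and Section 3 constructs the confidence sets. Section 4 bounds their coverage and size, and Section 5 shows optimality. Sections 6 and 7 give extensions and examples, and Section 8 states the limits of the analysis. All proofs are in the appendix.

## 2 Model

For $i=1,\dots,N$ and $t=1,\dots,T$ we observe
$$
y_{it}=x_{it}'\theta_{\gamma_i}+\sigma_iv_{it}. \tag{1}
$$
The grouping $\gamma=(\gamma_1,\dots,\gamma_N)$ is an unknown element of $\mathbb G^N$, where $\mathbb G=\{1,\dots,G\}$. The regressors $x_{it}\in\mathbb R^p$ are non-random, $Q_i=\sum_tx_{it}x_{it}'$ is nonsingular, and the $v_{it}$ are independent standard normal. The coefficients $\theta_g$ are distinct. We treat them and the $\sigma_i$ as known, and relax normality and knowledge of the coefficients in Section 6. The numbers $G\ge2$, $p$ and $\alpha\in(0,1)$ are fixed. The rest of the design may depend on $N$.

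The statistics $Z_i=\sigma_i^{-1}Q_i^{-1/2}\sum_tx_{it}y_{it}$ are sufficient and independent. If unit $i$ belongs to group $g$, then $Z_i$ has law
$$
\nu_{ig}=N(\mu_{ig},I_p),\qquad \mu_{ig}=Q_i^{1/2}\theta_g/\sigma_i .
$$
For $g\neq h$, put
$$
\Delta_i(g,h)=\|\mu_{ih}-\mu_{ig}\|,\qquad 
D_i(g,h)=\frac{(Z_i-\mu_{ig})'(\mu_{ih}-\mu_{ig})}{\Delta_i(g,h)} .
$$
The statistic $D_i(g,h)$ is that of Dzemski and Okui (2024) with known parameters. It is $N(0,1)$ if $\gamma_i=g$ and $N(\Delta_i(g,h),1)$ if $\gamma_i=h$.

Multiplying every $Q_i$ by $\tau$ is equivalent to observing $Z_i\sim N(\mu_{i\gamma_i},\tau^{-1}I_p)$. We call this the panel of *length* $\tau$, denote its law by $P_{\gamma,\tau}$, and write $P_\gamma=P_{\gamma,1}$. Adding independent noise shortens the panel: if $\xi$ is standard normal, $Z+\sqrt\epsilon\,\xi$ has length $1/(1+\epsilon)$.

We write $\Phi$ for the standard normal distribution function, $c(u)=\Phi^{-1}(1-u)$ and $b_n=\sqrt{2\log n}$.

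## 3 Confidence sets that use a working model

### 3.1 Definition

A confidence set is a product $C=C_1\times\dots\times C_N$ of data-dependent subsets of $\mathbb G$. It may be randomized. It is *valid on* $\Gamma\subseteq\mathbb G^N$ if $P_\gamma(\gamma\in C)\ge1-\alpha$ for all $\gamma\in\Gamma$, and *honest* if it is valid on $\mathbb G^N$. We measure size by the number of false memberships retained,
$$
S(C,\gamma)=\sum_{i=1}^N|C_i\setminus\{\gamma_i\}| .
$$
For this criterion the product form loses nothing, since any set can be replaced by the product of its projections.

Let $\Delta_i(\gamma)=\min_{g\ne\gamma_i}\Delta_i(g,\gamma_i)$, with ordered values $\Delta_{(1)}\le\dots\le\Delta_{(N)}$. The *verification floor* is
$$
V_N(\gamma)=\sum_{i=1}^N\Phi\big(b_i-2\Delta_{(i)}\big). \tag{2}
$$
If $G=2$, these quantities do not depend on $\gamma$. We then drop the argument and number the units so that $\Delta_i=\Delta_{(i)}$.

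### 3.2 Motivation: certifying a single grouping

Fix $\epsilon\in(0,1]$. For an event that depends on the data, and possibly on additional randomization, define its *margin* at $z$ as
$$
m(z)=\sqrt\epsilon\;\Phi^{-1}\Big(P\big(\text{the event occurs for the data }z+\sqrt\epsilon\,\xi\big)\Big).
$$
A margin is either 1-Lipschitz or identically $\pm\infty$, however irregular the event is (Lemma 1).

Let $\tilde\gamma$ be any estimator, let $m_\gamma$ be the margin of $\{\tilde\gamma=\gamma\}$, and put $c_0=\sqrt{2\log(1/\alpha)}$. We *certify* $\gamma$ if
$$
m_\gamma(Z)>c_0\quad\text{and}\quad D_i(g,\gamma_i)\ge c_0\ \text{ for all } i \text{ and all } g\neq\gamma_i. \tag{3}
$$
At most one grouping has a positive margin. Let $\widehat C^{\,\rm cert}=\{\gamma\}$ if $\gamma$ is certified, and $\widehat C^{\,\rm cert}=\mathbb G^N$ if no grouping is.

**Theorem 1.** *For every estimator $\tilde\gamma$, the set $\widehat C^{\,\rm cert}$ is honest. Moreover, for every $\gamma$,*
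$$
P_\gamma\big(\widehat C^{\,\rm cert}\ne\{\gamma\}\big)\le
\frac{P_{\gamma,1/(1+\epsilon)}(\tilde\gamma\ne\gamma)}{\Phi(-c_0/\sqrt\epsilon)}
+(G-1)\sum_{i=1}^N\Phi\big(c_0-\Delta_i(\gamma)\big).
$$

The critical value $c_0$ does not depend on $N$. Stability of the estimator takes the place of the Bonferroni correction.

### 3.3 Audit statistic

One uncertain unit is enough to prevent certification, so we now develop a unit-wise version. Its input is an arbitrary data-dependent set $B=B_1\times\dots\times B_N$, which need not have any coverage property. Put
$$
\rho=\sqrt{24/\alpha},\qquad M=(1+\log N)^2 .
$$
Let $m_{ig}$ be the margin of $\{g\in B_i\}$, and let
$$
e_{ig}(t)=\nu_{ig}\{z_i:\ m_{ig}(z_i,Z_{-i})<t\}.
$$
This quantity depends only on the data $Z_{-i}$ of the other units. The number $e_{ig}(0)$ is the level at which the smoothed procedure implicitly tests $\gamma_i=g$.

We want to use these levels if their sum over the true memberships is small. To check this, choose closed *audit regions* $U_{ig}\subseteq\mathbb R^p$ with $u_{ig}=\nu_{ig}(U_{ig})\in(0,1/2]$. Let $U^+_{ig}$ be the closed $\rho$-neighborhood of $U_{ig}$, and let $u^+_{ig}=\nu_{ig}(U^+_{ig})$. The audit statistic is
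$$
W=\sum_{i=1}^N\sum_{g\in\mathbb G}w_{ig}(\rho)\,\mathbf 1\{Z_i\in U_{ig}^+\},
\qquad w_{ig}(t)=\min\{1,\ e_{ig}(t)/u^+_{ig}\}.
$$
Units from other groups should rarely fall in $U^+_{ig}$. We use two choices.

* *Tail regions*, for $G=2$: $U_{ig}$ is the half-space on which $D_i(3-g,g)\ge\max\{\Delta_i,\ b_i+\rho\}$.
* *Ball regions*, for any $G$: $U_{ig}$ is the ball around $\mu_{ig}$ with $u_{ig}=1/2$. We denote its radius by $\chi_p$.

### 3.4 Critical values

The hypothesis $\gamma_i=g$ is tested at level
$$
\hat\alpha_{ig}=\max\Big\{\frac{\alpha}{2N},\ a_{ig}\mathbf 1\{W\le M\}\Big\},
\qquad a_{ig}=\frac{\alpha}{16M}\,u_{ig}\,w_{ig}(0).
$$
Our confidence set $\widehat C$ is the product of the sets
$$
\widehat C_i=\Big\{g\in\mathbb G:\ \max_{h\ne g}D_i(g,h)\le c\big(\hat\alpha_{ig}/(G-1)\big)\Big\}.
$$
It is always contained in the Bonferroni set that uses these tests at level $\alpha/(2N)$, and it equals that set if the audit fails.

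## 4 Validity and size of our confidence set

**Theorem 2.** *For every $N$, every input $B$ and every choice of audit regions, $\widehat C$ is honest.*

The next result shows that $\widehat C$ is small wherever $B$ is small and correct. Fix $\gamma$ and $A\ge0$, and define
$$
\delta=1-P_{\gamma,1/(1+\epsilon)}\big(\gamma\in B,\ S(B,\gamma)\le A\big),
$$
$$
\eta=\sum_i\sum_{g\ne\gamma_i}\nu_{i\gamma_i}(U^+_{ig}),\qquad
F=\sum_i\sum_{g\ne\gamma_i}\Phi\big(c(u_{ig})-\Delta_i(g,\gamma_i)\big),
$$
$$
K=\frac{16(G-1)M}{\alpha}\max_{i,g}\frac{u^+_{ig}}{u_{ig}},\qquad 
\Lambda=K\exp\big(2\sqrt{\log K\,\log N}\big).
$$

**Theorem 3.** *For every input $B$, every $\gamma$ and every $A\geq0$,*
$$
P_\gamma\Big(S(\widehat C,\gamma)>16M\Lambda\,(A+F+G)\Big)\le\frac{\delta}{\Phi(-2\rho/\sqrt\epsilon)}+\frac{2+\eta}{M}.
$$

**Corollary 1.** *Fix $\epsilon$. The following bounds hold with $P_\gamma$-probability at least $1-O(\delta)-o(1)$, uniformly in $B$, $A$ and $\gamma$.*

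1. *For $G=2$ and tail regions, $S(\widehat C,\gamma)\le N^{o(1)}(1+A+V_N)$.*
2. *For any $G$ and ball regions, $S(\widehat C,\gamma)\le N^{o(1)}(1+A)$, provided that $\min_i\Delta_i(\gamma)\ge b_N+\chi_p+\rho$.*

**Remark 1.** The probability bounds are linear in $\delta$ and can be averaged over any prior on $\gamma$. Suppose that a credible set covers and retains at most $A$ false memberships with probability tending to one under its prior. Then an honest set obeys the bounds of Corollary 1 with probability tending to one under that prior, in a panel that is longer by the factor $1+\epsilon$. The prior may have any dependence across units.

## 5 The cost of honesty

The floor in Corollary 1 cannot be avoided, even by a procedure that is tailored to the true grouping.

**Theorem 4.** *For every sequence of honest sets $C$, every sequence of groupings $\gamma$ and every $\zeta>0$,*
$$
\limsup_{N\to\infty}P_\gamma\big(1+S(C,\gamma)<N^{-\zeta}V_N(\gamma)\big)\le\alpha .
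$$

Now let $\Gamma_N\subseteq\mathbb G^N$ be any sequence of nonempty working models. The following definitions allow an arbitrarily small proportional increase in panel length. The working model is

* *recoverable* if, for every $\tau>1$, there are estimators with $\min_{\gamma\in\Gamma_N}P_{\gamma,\tau}(\tilde\gamma=\gamma)\to1$;
* *certifiable* if, for every $\tau>1$, there are sets that are honest at length $\tau$ with $\min_{\gamma\in\Gamma_N}P_{\gamma,\tau}(C=\{\gamma\})\to1$.

**Theorem 5.** *For any number of groups, a working model is certifiable if and only if it is recoverable and*
$$
\max_{\gamma\in\Gamma_N}\sum_{i=1}^N\Phi\big(-\sqrt\tau\,\Delta_i(\gamma)\big)\to0\quad\text{for every }\tau>1. \tag{4}
$$

A model with one element is always recoverable. Hence (4) is exactly the condition for verifying a grouping that is announced in advance.

To cover shorter panels, call $\beta\ge0$ *attainable* if, for every $\tau>1$, there are sets that are valid on $\Gamma_N$ at length $\tau$ and satisfy
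$$
\min_{\gamma\in\Gamma_N}P_{\gamma,\tau}\big(S(C,\gamma)\le N^\beta\big)\to1 .
$$
Let $\beta_{\rm assume}$ be the infimum of the attainable exponents. Define $\beta_{\rm honest}$ in the same way, using honest sets only.

**Theorem 6.** *If $G=2$, then for every working model*
$$
\beta_{\rm honest}=\max\{\beta_{\rm assume},\ \beta_0\},\qquad
\beta_0=\limsup_{N\to\infty}\frac{\log(1+V_N)}{\log N}.
$$
*For any $G$, if $\liminf_N\min_{i,\,g\ne h}\Delta_i(g,h)/b_N\ge1$, then $\beta_{\rm honest}=\beta_{\rm assume}$ for every working model.*

The exponent $\beta_0$ depends only on the design. Thus the complexity of a working model matters only through the difficulty of inference when that model is assumed.

## 6 Extensions

### 6.1 Approximately normal statistics

The proofs of Theorems 2 and 3 use normality for one unit at a time. Approximation errors therefore do not accumulate over units.

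**Theorem 7.** *Suppose that the $Z_i$ are independent and that the density of $Z_i$ lies between $\kappa^{-1}$ and $\kappa$ times the density of $\nu_{i\gamma_i}$. Then $\widehat C$ misses $\gamma$ with probability at most $\kappa^2\alpha$. Theorem 3 holds with $\delta$ computed under the actual law of $Z+\sqrt\epsilon\,\xi$ and with $(2+\eta)/M$ multiplied by $\kappa^2$.*

### 6.2 Estimated coefficients

Consider a sequence of models (1) along which $\max_g\|\hat\theta_g-\theta_g\|\le r_N$ with probability tending to one. Suppose that some sequence $s_N$ satisfies
$$
r_N=o(s_N),\qquad s_N=o\Big(\min_{g\ne h}\|\theta_g-\theta_h\|\Big),\qquad 
s_N\sqrt{\log N}\,\max_i\frac{\|Q_i\|^{1/2}}{\sigma_i}\to0. \tag{5}
$$
This parallels the first-stage condition of Dzemski and Okui (2024). Following Le Cam's discretization device, we round $\hat\theta$ to a cubic grid with mesh $s_N$ and an independent uniform offset. We then use the rounded values wherever the coefficients enter $B$ or $\widehat C$.

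**Theorem 8.** *Let $\bar\theta$ be the result of rounding the true coefficients. Under (5), the plug-in set equals the set computed from $\bar\theta$ with probability tending to one. For the latter set, the bounds of Theorem 7 hold for every offset with $\kappa=1+o(1)$ and an additional term $o(1)$. In particular, the limiting coverage is at least $1-\alpha$.*

## 7 Examples

Let $G=2$ and $\Delta_i^2=2r\log N$ for all $i$, so that $r>0$ is proportional to the panel length. The Bonferroni set retains each false membership with probability $\Phi(c(\alpha/N)-\Delta_i)$. Its exponent and the floor are
$$
\beta_{\rm Bonf}(r)=\big(1-(\sqrt r-1)_+^2\big)_+,\qquad 
\beta_0=\big(1-(2\sqrt r-1)_+^2\big)_+=\beta_{\rm Bonf}(4r).
$$
Condition (4) reads $r\ge1$.

**Blocks.** Suppose that units are believed to share their membership within known blocks of fixed size $k$. Nothing is conjectured about which block belongs to which group. Averaging within blocks gives $N/k$ unrestricted units with signal $kr$. The model is therefore recoverable if and only if $kr\ge4$, and certifiable if and only if
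$$
r\ge\max\{1,4/k\}.
$$
Recovering and verifying on separate periods would need $r\ge1+4/k$, and the Bonferroni set needs $r\ge4$.

Applying Bonferroni to the block averages gives $\beta_{\rm assume}\le\beta_{\rm Bonf}(kr)$. For $k\ge4$, Theorem 6 then yields $\beta_{\rm honest}=\beta_{\rm Bonf}(4r)$ for every $r$. Such blocks are as valuable as a correct guess of all $N$ memberships. For $1/4<r<1$, the Bonferroni set leaves almost every unit undecided, while an honest set that uses the blocks decides almost every unit.

**Short borders.** Suppose that $\log|\Gamma_N|\le N^\lambda$ with $0<\lambda<1$. Split a panel of length $\tau>1$ into parts of lengths $\tau_1>1$ and $\tau_2>0$. By a union bound, least squares over $\Gamma_N$ in the second part misclassifies more than $N^\lambda$ units with probability at most $\exp(N^\lambda-\tau_2\Delta_1^2N^\lambda/8)\to0$.

Overturn a resulting label only if the first part rejects it with critical value $b_N$. The remaining error probability is at most $N\Phi(-b_N)+N^\lambda\Phi(b_N-\sqrt{\tau_1}\Delta_1)$. This vanishes if $r\ge(1+\sqrt\lambda)^2$, so the model is then certifiable. For units on a square grid and regions with total border length $O(\sqrt N)$, any $\lambda>1/2$ applies, and $r\ge2.92$ suffices.

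## 8 Conclusion

Structure in a latent grouping can be used without being assumed. For certification with any number of groups, and for the size exponent with two groups, the only price is that of verifying a correct guess.

Our optimality results concern the Gaussian model, and all our results require independent units. These conditions are stronger than those under which Dzemski and Okui (2024) establish coverage. For $G\ge3$ and separations below $b_N$, we have not determined the optimal exponent. The constants in $\widehat C$ are large and its margins may be costly to compute. We use it to establish what is attainable and make no claim about its power in small panels.

## Appendix A: Proofs of main results

### A.1 Notation

Let $\mu_\gamma$ stack the vectors $\mu_{i\gamma_i}$. We use $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$ without comment. Results for length one apply at length $\tau$ after multiplying $Z$ and all means by $\sqrt\tau$.

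Given $\gamma$, let $\mathbb E_i$ integrate over $z_i$ with respect to $\nu_{i\gamma_i}$, holding $z_{-i}$ fixed. For a function $\varphi$ on $\mathbb R^{Np}$, put $\mathcal E_i=\mathbb E_i\|\nabla_{z_i}\varphi\|^2$. If $\varphi$ is $\rho^{-1}$-Lipschitz, then $\|\nabla\varphi\|\le\rho^{-1}$ almost everywhere, and so
$$
\sum_i\mathbb E_\gamma\,\mathcal E_i\le\rho^{-2}=\alpha/24. \tag{A.1}
$$

### A.2 Proofs

**Proof of Theorem 1.** Let $\gamma^0$ be the true grouping and $f$ the density of $Z$. For $\gamma\ne\gamma^0$, let $\mathcal K_\gamma$ be the set on which (3) holds, and let $d_\gamma$ be the unit vector in the direction $\mu_\gamma-\mu_{\gamma^0}$. On $\mathcal K_\gamma$,
$$
d_\gamma'(z-\mu_{\gamma^0})=\frac{\sum\Delta_i(\gamma_i^0,\gamma_i)\,D_i(\gamma^0_i,\gamma_i)}{\big(\sum\Delta_i(\gamma_i^0,\gamma_i)^2\big)^{1/2}}\ge c_0,
$$
where the sums run over the units with $\gamma_i\ne\gamma_i^0$. Therefore
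$$
\frac{f(z)}{f(z-c_0d_\gamma)}=\exp\big(-c_0d_\gamma'(z-\mu_{\gamma^0})+c_0^2/2\big)\le e^{-c_0^2/2}=\alpha .
$$
By Lemma 1, $m_\gamma>0$ on $\mathcal K_\gamma-c_0d_\gamma$. At most one grouping has a positive margin at any point, so these shifted sets are disjoint. Hence
$$
\sum_{\gamma\ne\gamma^0}P_{\gamma^0}(\mathcal K_\gamma)\le\alpha\sum_{\gamma\ne\gamma^0}P_{\gamma^0}(\mathcal K_\gamma-c_0d_\gamma)\le\alpha ,
$$
which is honesty.

If $m_\gamma(Z)\le c_0$, then the conditional probability of $\tilde\gamma(Z+\sqrt\epsilon\,\xi)\ne\gamma$ is at least $\Phi(-c_0/\sqrt\epsilon)$. Markov's inequality gives the first term of the bound. A union bound over the second condition in (3) gives the other term. ∎

**Proof of Theorem 2.** Fix $\gamma$ and omit the index $g=\gamma_i$. Let $R_i$ be the set of $z_i$ for which $\max_{h\ne\gamma_i}D_i(\gamma_i,h)>c(a_i/(G-1))$. It is determined by $z_{-i}$, and $\nu_i(R_i)\le a_i\le u_i$. With $\mathcal A=\{z:W(z)\le M\}$,
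$$
P_\gamma(\gamma\notin\widehat C)\le\frac\alpha2+\sum_iP_\gamma(Z\in\mathcal A,\ Z_i\in R_i). \tag{A.2}
$$
We may assume that $\mathcal A$ is nonempty. The function $\varphi(z)=(1-\operatorname{dist}(z,\mathcal A)/\rho)_+$ is $\rho^{-1}$-Lipschitz and equals one on $\mathcal A$.

Suppose that $\varphi(z)>0$, and take $z'\in\mathcal A$ with $\|z-z'\|<\rho$. By Lemma 1, $m_i(x,z_{-i})<0$ implies $m_i(x,z'_{-i})<\rho$ for every $x\in\mathbb R^p$. Thus $w_i(0)$ at $z$ is at most $w_i(\rho)$ at $z'$. Also, $z_i\in U_i$ implies $z_i'\in U_i^+$. It follows that
$$
\sum_iw_i(0)\mathbf 1\{z_i\in U_i\}\le W(z')\le M\quad\text{whenever }\varphi(z)>0. \tag{A.3}
$$
Lemma 2(iii), applied to $R_i$ and $U_i$, gives
$$
\mathbb E_i[\varphi^2\mathbf 1_{R_i}]\le\frac{\alpha}{4M}\,w_i(0)\,\mathbb E_i[\varphi^2\mathbf 1_{U_i}]+6\mathcal E_i. \tag{A.4}
$$
Take expectations and sum over $i$. By (A.3) and (A.1), the sum in (A.2) is at most $\alpha/4+\alpha/4$. ∎

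**Proof of Theorem 3.** Call $\{\gamma\in B,\ S(B,\gamma)\le A\}$ a success, and let $m$ be its margin. Then $m\le m_{i\gamma_i}$ for all $i$. The function
$$
\varphi=\min\{1,\ (m-\rho)_+/\rho\}
$$
is $\rho^{-1}$-Lipschitz.

*Step 1: the margin is large.* If $\varphi(Z)<1$, the conditional probability of failure exceeds $\Phi(-2\rho/\sqrt\epsilon)$. By Markov's inequality,
$$
P_\gamma(\varphi<1)\le\delta/\Phi(-2\rho/\sqrt\epsilon).
$$

*Step 2: the audit passes.* Fix $i$ and $z_{-i}$, and omit the index $g=\gamma_i$. The function $\varphi$ vanishes on $\{z_i:m_i<\rho\}$, which has $\nu_i$-measure $e_i(\rho)$. Apply Lemma 2(iii) with this set as $U$ and with $R=U_i^+$. This gives
$$
e_i(\rho)\,\mathbb E_i[\varphi^2\mathbf 1_{U_i^+}]\le\big(4u_i^++2e_i(\rho)\big)\mathcal E_i .
$$
Dividing by $\max\{e_i(\rho),u_i^+\}$ yields
$$
w_i(\rho)\,\mathbb E_i[\varphi^2\mathbf 1_{U_i^+}]\le6\mathcal E_i. \tag{A.5}
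$$
The terms of $W$ with $g\ne\gamma_i$ have total expectation at most $\eta$. By (A.1), $\mathbb E_\gamma[\varphi^2W]\le1+\eta$. Hence $P_\gamma(\varphi=1,\ W>M)\le(1+\eta)/M$.

*Step 3: few false memberships have a nonnegative margin.* Suppose that $\varphi(z)>0$. The probability of success for the data $z+\sqrt\epsilon\,\xi$ then exceeds $\Phi(1)>3/4$. If also $m_{ig}(z)\ge0$, success and $g\in B_i$ occur together with probability at least $1/4$. A success includes at most $A$ false memberships, so
$$
\sum_i\sum_{g\ne\gamma_i}\mathbf 1\{m_{ig}(z)\ge0\}\le4A\quad\text{whenever }\varphi(z)>0. \tag{A.6}
$$

*Step 4: few false memberships are retained.* Fix $i$, $g\ne\gamma_i$ and $z_{-i}$, and write $\Delta=\Delta_i(g,\gamma_i)$. Define
$$
R_{ig}=\{z_i:D_i(g,\gamma_i)\le c(a_{ig}/(G-1))\},\qquad H_{ig}=\{z_i:m_{ig}\ge0\},
$$
and put $F_{ig}=\Phi(c(u_{ig})-\Delta)$. Since $\nu_{ig}(H_{ig})=1-e_{ig}(0)$, Lemma 1 gives $\nu_{i\gamma_i}(H_{ig})\ge\Phi(c(e_{ig}(0))-\Delta)$.

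Let $v=\min\{u_{ig},e_{ig}(0)\}\le1/2$. By construction, $a_{ig}/(G-1)\ge v/K$. The two parts of Lemma 3 now give
$$
\nu_{i\gamma_i}(R_{ig})\le\Phi\big(c(v)-\Delta+\sqrt{2\log K}\big)
\le\Lambda\big(\nu_{i\gamma_i}(H_{ig})+F_{ig}\big)+1/N .
$$
Apply Lemma 2(i) to $R_{ig}$ and Lemma 2(ii) to $H_{ig}$, and use $0\le\varphi\le1$. This yields
$$
\mathbb E_i[\varphi^2\mathbf 1_{R_{ig}}]\le4\Lambda\,\mathbb E_i[\varphi^2\mathbf 1_{H_{ig}}]+(4\Lambda+2)\mathcal E_i+2\Lambda F_{ig}+2/N. \tag{A.7}
$$
Let $S_0=\sum_i\sum_{g\ne\gamma_i}\mathbf 1\{Z_i\in R_{ig}\}$. Summing (A.7) and using (A.1) and (A.6), we obtain
$$
\mathbb E_\gamma[\varphi^2S_0]\le16\Lambda A+(4\Lambda+2)G/24+2\Lambda F+2G\le16\Lambda(A+F+G).
$$
Thus $P_\gamma\big(\varphi=1,\ S_0>16M\Lambda(A+F+G)\big)\le1/M$.

On $\{W\le M\}$ we have $S(\widehat C,\gamma)\le S_0$. Adding the probability bounds from Steps 1, 2 and 4 completes the proof. ∎

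**Proof of Corollary 1.** For tail regions, $c(u_{ig})=t_i:=(b_i+\rho-\Delta_i)_+$ and $u^+_{ig}=\Phi(\rho-t_i)$. The normal hazard rate at $x$ is at most $1+x_+$, so $u^+_{ig}/u_{ig}\le e^{\rho(1+t_i)}$. Hence $\log K=O(\sqrt{\log N})$ and $M\Lambda=N^{o(1)}$. Next, $\eta\le\sum_i\Phi(-b_i)\le1+\log N=o(M)$.

The $i$th term of $F$ is at most $1/i$ if $t_i=0$, and it equals $\Phi(b_i+\rho-2\Delta_i)$ otherwise. Lemma 3(ii) gives $F\le N^{o(1)}(1+V_N)$.

For ball regions, $c(u_{ig})=0$ and $u^+_{ig}/u_{ig}\le2$. Both $F$ and $\eta$ are at most $(G-1)\sum_i\Phi(\chi_p+\rho-\Delta_i(\gamma))\le G$. In each case Theorem 3 gives the claim. ∎

**Proof of Theorem 4.** It suffices to show that every subsequence has a further subsequence along which the bound holds. The event is empty if $V_N\le N^\zeta$, so assume that $V_N>N^\zeta$.

Divide the sum (2) into dyadic blocks. For some power of two $n\le N$,
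$$
n\,\Phi\big(b_{2n}-2\Delta_{(n)}\big)\ge V_N/(1+\log_2N). \tag{A.8}
$$
In particular, $n\ge N^{\zeta/2}$ for large $N$. Pass to a subsequence on which $\Delta_{(n)}/b_n\to s_0\in[0,\infty]$. If $s_0\ge1$, the left side of (A.8) is at most $n^{o(1)}$, which is impossible. Thus $s_0<1$ and
$$
V_N\le n^{1-(2s_0-1)_+^2+o(1)}.
$$
Choose $s\in(\max\{s_0,1/2\},1)$ and $\lambda$ such that
$$
1-(2s_0-1)_+^2-\zeta/2<\lambda<1-(2s-1)^2 .
$$
For large $N$, we have $N^{-\zeta}V_N\le n^\lambda$, and at least $n$ units satisfy $\Delta_i(\gamma)\le sb_n$. Lemma 4 completes the proof. ∎

**Proof of Theorem 5.** *Sufficiency.* Given $\tau>1$, choose $\tau_1\in(1,\tau)$ with $1+\epsilon=\tau/\tau_1\le2$. Apply Theorem 1 at length $\tau$ to an estimator that recovers $\Gamma_N$ at length $\tau_1$. The first term of the bound vanishes uniformly on $\Gamma_N$.

Condition (4) implies that $\min_i\Delta_i(\gamma)\to\infty$ uniformly on $\Gamma_N$. Hence $c_0-\sqrt\tau\Delta_i(\gamma)\le-\sqrt{\tau_1}\Delta_i(\gamma)$ for large $N$, and the second term vanishes by (4).

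*Necessity.* Certifiability clearly implies recoverability. To prove (4), fix $\tau'>1$ and a sequence $\gamma\in\Gamma_N$. Choose $\tau>1$ and $s\in[1/2,1)$ such that $k=\tau's^2/\tau>1$, and let $C$ certify at length $\tau$.

Under any grouping other than $\gamma$, the event $C=\{\gamma\}$ has probability at most $\alpha$. Lemma 1, applied to the nearest such grouping, gives
$$
P_{\gamma,\tau}(C=\{\gamma\})\le\Phi\big(\sqrt\tau\Delta_{(1)}-c(\alpha)\big).
$$
Hence $\Delta_{(1)}\to\infty$.

By Lemma 4 with $\lambda=0$, there is a fixed $n_1$ such that, for large $N$, $\sqrt\tau\Delta_{(n)}>sb_n$ for all $n_1\le n\le N$. For these $n$, $\Phi(-\sqrt{\tau'}\Delta_{(n)})\le n^{-k}$. Each term of $\sum_n\Phi(-\sqrt{\tau'}\Delta_{(n)})$ tends to zero, and the terms have a summable bound. The sum therefore tends to zero. ∎

**Proof of Theorem 6.** Honest sets are valid on $\Gamma_N$, so $\beta_{\rm honest}\ge\beta_{\rm assume}$.

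*The floor for $G=2$.* Let $V_N^\tau$ be (2) at length $\tau$. Units with $\Delta_i>b_N$ contribute at most $1/N$ each to $V_N$. For the others, apply Lemma 3(ii) with the shift $2(\sqrt\tau-1)b_N$. This gives
$$
V_N\le N^{4(\tau-\sqrt\tau)}V_N^\tau+1 .
$$
If $\beta$ is attained by honest sets, Theorem 4 implies $V_N^\tau\le N^\zeta(1+N^\beta)$ for large $N$. Letting $\zeta\downarrow0$ and $\tau\downarrow1$ shows that $\beta_0\le\beta$.

*Upper bounds.* Let $\beta>\beta_{\rm assume}$ and $\tau>1$. Choose $1<\tau_1<\tau_2<\tau$ with $1+\epsilon=\tau/\tau_2\le2$. For large $N$ there are sets at length $\tau_1$ that, under each $\gamma\in\Gamma_N$, cover and satisfy $S\le N^\beta$ with probability at least $(1-\alpha)/2$.

Lemma 5 turns them into sets $B$ at length $\tau_2$ for which $\delta\to0$ uniformly on $\Gamma_N$, with $A=N^{o(1)}(N^\beta+n_0)$. Here $n_0$ counts the units with a separation below one. Use $B$ as the input of $\widehat C$ at length $\tau$. The result is honest by Theorem 2.

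If $G=2$, then $n_0\le V_N/\Phi(-2)$ and $V_N^\tau\le V_N$. Part 1 of Corollary 1 gives $\beta_{\rm honest}\le\max\{\beta,\beta_0\}$. Under the condition in the second claim, $n_0=0$ and the separations at length $\tau$ exceed $b_N+\chi_p+\rho$ for large $N$. Part 2 then gives $\beta_{\rm honest}\le\beta$. Let $\beta\downarrow\beta_{\rm assume}$. ∎

**Proof of Theorem 7.** For fixed $z_{-i}$, each of (A.4), (A.5) and (A.7) has the form $\mathbb E_if_0\le\mathbb E_if_1$ with nonnegative $f_0$ and $f_1$. Under the actual law of $Z_i$, each therefore holds with an extra factor $\kappa^2$. The term $\alpha/2$ in (A.2) and the term $\eta$ in Step 2 increase by at most the factor $\kappa$. The remaining steps use only independence, Markov's inequality and bounds that hold almost everywhere. ∎

**Proof of Theorem 8.** The true coefficient vector lies within $r_N$ of the boundary of a grid cell with probability $O(r_N/s_N)=o(1)$. This proves the first claim.

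Condition on the offset. Let $\bar\nu_i$ be the normal law of $Z_i$ implied by $\bar\theta$, and let $\nu_i$ be its true law. By (5), their means differ by at most some $\zeta$ with $\zeta\sqrt{\log N}\to0$. Put $\log\kappa_0=\zeta(2\sqrt{\log N}+\zeta)$, so that $\kappa_0\to1$.

Truncate $L_i=d\nu_i/d\bar\nu_i$ to the interval $[\kappa_0^{-1},\kappa_0]$. This changes it in $L^1(\bar\nu_i)$ by at most
$$
\nu_i(L_i>\kappa_0)+\bar\nu_i(L_i<\kappa_0^{-1})\le2\Phi(-2\sqrt{\log N})\le2N^{-2}.
$$
After normalization, the truncated laws satisfy the condition of Theorem 7 with $\kappa\to1$. Their product is within total variation distance $O(1/N)$ of the true law. ∎

### A.3 Supporting lemmas

**Lemma 1.** *Let $\psi$ be measurable with values in $[0,1]$, and let $\xi$ be standard normal. For all $x$ and $x'$,*
$$
\mathbb E\psi(x'+\xi)\ge\Phi\big(\Phi^{-1}(\mathbb E\psi(x+\xi))-\|x-x'\|\big).
$$
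*Consequently, every margin is 1-Lipschitz or identically $\pm\infty$.*

*Proof.* By the Neyman–Pearson lemma, given $\mathbb E\psi(x+\xi)$, the left side is minimized by the indicator of a half-space with normal $x-x'$. For such a half-space equality holds. The second claim follows by rescaling by $\sqrt\epsilon$ and exchanging $x$ and $x'$. ∎

**Lemma 2.** *Let $\nu=N(\mu,I_p)$ and let $\varphi$ be Lipschitz. Put $\bar\varphi=\int\varphi\,d\nu$ and $\mathcal E=\int\|\nabla\varphi\|^2d\nu$. For all Borel sets $R$ and $U$:*

(i) $\int_R\varphi^2d\nu\le2\nu(R)\bar\varphi^2+2\mathcal E$;

(ii) $\nu(U)\bar\varphi^2\le2\int_U\varphi^2d\nu+2\mathcal E$;

(iii) $\nu(U)\int_R\varphi^2d\nu\le4\nu(R)\int_U\varphi^2d\nu+\big(4\nu(R)+2\nu(U)\big)\mathcal E$.

*Proof.* The Gaussian Poincaré inequality states that $\int(\varphi-\bar\varphi)^2d\nu\le\mathcal E$ (Boucheron, Lugosi and Massart 2013, Chapter 3). Integrating $\varphi^2\le2\bar\varphi^2+2(\varphi-\bar\varphi)^2$ over $R$ gives (i). Integrating $\bar\varphi^2\le2\varphi^2+2(\varphi-\bar\varphi)^2$ over $U$ gives (ii). For (iii), multiply (i) by $\nu(U)$ and insert (ii). ∎

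**Lemma 3.** (i) *If $0\le u\le1/2$ and $K\ge1$, then $c(u/K)\le c(u)+\sqrt{2\log K}$.* (ii) *For all $x$ and all $s\ge0$, $\Phi(x+s)\le e^{b_Ns+s^2/2}\Phi(x)+1/N$.*

*Proof.* Let $\phi$ be the standard normal density. For $y,s\ge0$ we have $\phi(y+s)\le e^{-s^2/2}\phi(y)$. Integrating over $y\ge c(u)$ with $s=\sqrt{2\log K}$ proves (i). For $y\ge-b_N$ we have $\phi(y)\le e^{b_Ns+s^2/2}\phi(y-s)$. Integrating over $-b_N\le y\le x+s$ and using $\Phi(-b_N)\le1/N$ proves (ii). ∎

**Lemma 4.** *Let $s\in[1/2,1)$ and $\lambda<1-(2s-1)^2$. Suppose that $C$ is honest and that at least $n$ units satisfy $\Delta_i(\gamma)\le sb_n$. Then*
$$
P_\gamma\big(S(C,\gamma)\le n^\lambda\big)\le\alpha+o(1)\quad\text{as }n\to\infty,
$$
*where the remainder depends only on $n$, $s$ and $\lambda$.*

*Proof.* Select $n$ such units and a nearest rival group for each. Let $\omega_i\in\{0,1\}$ indicate whether unit $i$ is moved to its rival group, and put $\Delta=sb_n$. Under any of these groupings, the data can be simulated from independent $X_i\sim N(\Delta\omega_i,1)$ by rescaling and adding independent noise.

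Let $J$ be the set of selected units whose rival membership is retained by $C$. Then $|J|\le S(C,\gamma)$. By honesty, under every $\omega$, $J$ contains all moved units with probability at least $1-\alpha$.

Choose $0<k'<k<(1-s)^2$ such that $1-(s-\sqrt{k'})^2>\lambda$. Draw the $\omega_i$ independently with mean $\pi=n^{k-1}$.

*The moves cannot be detected.* This is the calculation behind the Ingster–Donoho–Jin boundary. Let $\ell(x)=e^{\Delta x-\Delta^2/2}$. The likelihood ratio of one observation under the mixture is $L=1+\pi(\ell-1)$. Use $(\sqrt L-1)^2\le\pi^2(1+\ell^2)$ for $x\le b_n$ and $(\sqrt L-1)^2\le\pi\ell$ for $x>b_n$. Under $\omega=0$,
$$
\begin{aligned}
n\,\mathbb E(\sqrt L-1)^2&\le n\pi^2\big(1+e^{\Delta^2}\Phi(b_n-2\Delta)\big)+n\pi\,\Phi(\Delta-b_n)\\
&\le n^{2k-1}+n^{2k-2(1-s)^2}+n^{k-(1-s)^2}\to0 .
\end{aligned}
$$
Squared Hellinger distance is subadditive over products. Hence the laws of $X$ under the mixture and under $\omega=0$ have total variation distance $o(1)$.

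*A small set misses a move.* Put $t=(s-\sqrt{k'})b_n>0$ and $n_t=n\Phi(-t)=n^{1-(s-\sqrt{k'})^2+o(1)}$. Let $\mathcal D$ be the event that $|J|\le n^\lambda$ and that at least $n_t/2$ of the $X_i$ exceed $t$. On $\mathcal D$, for large $n$, at least $n_t/4$ units outside $J$ have $X_i>t$.

Under the mixture, given $X$ and the randomization, the $\omega_i$ are independent. Each of these units has been moved with conditional probability at least $\min\{1,\pi\ell(t)\}/2$. The conditional probability that $J$ contains all moved units is therefore at most
$$
\exp\big(-n_t\min\{1,\pi\ell(t)\}/8\big).
$$
This tends to zero, because $n_t\to\infty$ and $n_t\pi\ell(t)=n^{k-k'+o(1)}\to\infty$.

Honesty now implies that $\mathcal D$ has probability at most $\alpha+o(1)$ under the mixture, and hence under $\omega=0$. Under $\omega=0$, the second condition in $\mathcal D$ holds with probability tending to one. This proves the lemma. ∎

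**Lemma 5.** *Fix $\tau'>\tau>0$ and $\vartheta>0$. Suppose that $P_{\gamma,\tau}(\gamma\in B,\ S(B,\gamma)\le A)\ge\vartheta$ for all $\gamma\in\Gamma_N$. Let $n_0$ be the number of units with $\min_{g\ne h}\Delta_i(g,h)<1$. Then there are sets $B'$ and numbers $A'=O\big((A+n_0+\log N)\log N\big)$ such that*
$$
\min_{\gamma\in\Gamma_N}P_{\gamma,\tau'}\big(\gamma\in B',\ S(B',\gamma)\le A'\big)\to1 .
$$

*Proof.* Write $\tau'=\tau_1+\tau_2$ with $\tau_1>\tau$ and $\tau_2>0$. The vectors
$$
Z^{(1)}=Z+\sqrt{\tau_2/(\tau_1\tau')}\,\xi,\qquad Z^{(2)}=Z-\sqrt{\tau_1/(\tau_2\tau')}\,\xi
$$
are independent panels of lengths $\tau_1$ and $\tau_2$. Shorten $Z^{(1)}$ to length $\tau$ by adding noise, independently $k=\lceil\log N\rceil$ times. Let $B^1,\dots,B^k$ be the outputs of $B$ on these panels.

Let $q$ be the probability, given $Z^{(1)}$, that $B^1$ covers $\gamma$ with $S(B^1,\gamma)\le A$. Since $\mathbb Eq\ge\vartheta$, we have $P(q\ge\vartheta/2)\ge\vartheta/2$. Unless $q\equiv1$, Lemma 1 and the Poincaré inequality bound the variance of $\Phi^{-1}(q)$ by a constant that depends only on $\tau$ and $\tau_1$. By Chebyshev's inequality, $\Phi^{-1}(q)$ is bounded below in probability, uniformly in $\gamma$. Hence some $B^j$ succeeds with probability tending to one.

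Keep the copies whose factors are nonempty and satisfy $\sum_i(|B_i^j|-1)\le A$. Every successful copy is kept, and each kept copy has at most $2^A$ elements. If no copy is kept, set $B'=\mathbb G^N$. Otherwise, let $\hat\gamma$ minimize $\|Z^{(2)}-\mu_{\gamma'}\|$ over all $\gamma'$ in the kept copies.

Put $d=8(A+\log N)/\tau_2$. Conditionally on the copies, if one of them is successful, a union bound gives
$$
P\big(\|\mu_{\hat\gamma}-\mu_\gamma\|^2>d\big)\le k\,2^Ae^{-\tau_2d/8}\le k/N .
$$
Outside this event, $\hat\gamma$ and $\gamma$ differ in at most $d'=d+n_0$ units, so $|S(B^j,\hat\gamma)-S(B^j,\gamma)|\le d'$ for every $j$.

Let $B_i'$ be the union of the $B_i^j$ over the kept copies with $S(B^j,\hat\gamma)\le A+d'$. With probability tending to one, these include a successful copy, so that $\gamma\in B'$, and $S(B',\gamma)\le k(A+2d')$. ∎
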